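\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\lx}{\mathsf{x}}
\newcommand{\lw}{\mathsf{w}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{High-Radix Riccati Recursions for Indefinite Dual-Regularized Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve dual-regularized linear-quadratic regulator (LQR) problems with $N$ stages, $n$ states and $m$ controls in $O(\log(N)\log(n)+\log^2(n+m))$ parallel time and $O(N(n+m)^{2.9})$ work, deterministically and in exact arithmetic. The parallel Riccati recursion of Sousa-Pinto and Orban~\cite{spo} takes $O(\log(N)\log^2(n)+\log^2(m))$ time, and can divide by zero on nonconvex problems that have the inertia required by an interior-point method. Our algorithm needs no definiteness, rank or invertibility assumption, and applies to arbitrary scenario trees. It returns the exact inertia of the KKT matrix, the minimum-norm least-squares solution, and all Riccati coefficients whenever they exist. With positive-definite dual regularization, the work needed to certify and solve drops almost to that of one matrix product per stage. We also prove that a dimension-independent block algorithm that inverts matrices of order at most $\kappa n$ needs $\lceil\log_{\kappa+1}(N+1)\rceil$ nested inversions, and that two more suffice. In this model, when an inversion is charged its best known parallel time, our time bound cannot be improved.
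\end{abstract}

\begin{IEEEkeywords}
Optimal Control, Parallel Algorithms, Riccati Recursion, Inertia
\end{IEEEkeywords}

\section{Introduction}

\subsection{Parallel Numerical Optimal Control}

Newton-type methods for discrete-time optimal control solve one structured linear system per iteration. For interior-point methods, this system reduces to the optimality (KKT) conditions of an LQR problem~\cite{rao}. The Riccati recursion~\cite{kalman} solves it with $O(N(n+m)^3)$ operations, but visits the stages one at a time. S\"arkk\"a and Garc\'ia-Fern\'andez~\cite{sgf} replaced the recursion by an associative scan. The scan has $O(\log N)$ levels, each of which inverts $n\times n$ matrices.

Regularized interior-point methods place additional blocks $-\Delta_i$ on the dual diagonal of the KKT matrix. Sousa-Pinto and Orban~\cite{spo} extended both recursions to these \emph{dual-regularized} problems, with parallel time
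\begin{equation}\label{old-time}
O(\log(N)\log^2(n)+\log^2(m)).
\end{equation}
For $\Delta_i\succ0$, they also showed that the Riccati pivots reveal whether the KKT matrix has the inertia that guarantees a descent step.

\subsection{Motivation}

The bound~\eqref{old-time} pays for a full inversion each time the horizon is halved. Merely simulating the dynamics takes time $O(\log(N)\log(n))$. It is natural to ask whether optimizing can be as fast as simulating while the work stays linear in $N$.

A second issue is nonconvexity. For indefinite data, \cite[Theorem~3]{spo} proves correctness provided that every inverse in the recursion exists. The required inertia does not ensure this for the scan: in Example~\ref{breakdown}, every evaluation order except the sequential one fails.

\subsection{Contributions}

Write $d=n+m$, let $\omega$ be an exponent for matrix multiplication, and fix $\varepsilon>0$.

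Our main result, Theorem~\ref{main}, is an algorithm with parallel time
\begin{equation}\label{new-time}
O(\log(N)\log(n)+\log^2(d))
\end{equation}
and work $O(Nd^{\omega+1/2+\varepsilon})$. When $N$ and $m$ are polynomial in $n$, the time bound falls from $O(\log^3n)$ to $O(\log^2n)$. The algorithm accepts all symmetric data on any tree, including singular KKT matrices. It computes the whole inertia, and it recovers every coefficient of the sequential recursion of~\cite[Theorem~4]{spo} whenever that recursion is defined.

When all $\Delta_i\succ0$, Theorem~\ref{fast-work} certifies the required inertia and solves the problem in the same time with work $O((N+\sqrt d)\,d^{\omega+\varepsilon})$.

Theorem~\ref{lower} determines, up to two stagewise rounds, the trade-off between the size and the nesting of the inversions in a block algorithm. It shows that the gain over~\eqref{old-time} cannot be obtained by rearranging dimension-independent formulas that invert only matrices of order $O(n)$.

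These are results on arithmetic complexity. The subcubic work bounds use fast matrix multiplication, and we make no claim about floating-point stability.

\subsection{Related Work}

Besides~\cite{spo}, the closest work is the rake-compress recursion of Sousa-Pinto~\cite{rake}. It treats arbitrary trees and $\Delta_i\succeq0$ with linear work and $O(\log N)$ levels, under stagewise convexity, and uses the binary combination rule of~\cite{sgf}. The bound~\eqref{old-time} is also the one used in recent GPU work~\cite{fang}. Eliminating many stages at once is an old idea~\cite{wright,na,cyq}, and Laine and Tomlin~\cite{laine} use pseudoinverses to carry constraints on the endpoints of a segment. When the dynamics matrices and control Hessians are invertible, products of symplectic matrices avoid deeply nested inversions~\cite{vaughan,wang}. Our lower bound shows that no such formula covers singular dynamics.

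For band matrices, Eberly~\cite{eberly} gave circuits for linear systems, rank and characteristic polynomials. On a chain they have depth $O(\log(Nd)\log(d))$, which agrees with~\eqref{new-time} when $m=O(n)$, but their size is only stated to be polynomial. Work-efficient polylogarithmic band solvers, in part randomized, appear in~\cite{psa}. Solomonik~\cite{solomonik} computes the inertia of sparse symmetric matrices with work that amounts to $O(Nd^\omega)$ here, using dense pivoted factorizations that process their pivots sequentially. We know of no earlier algorithm that attains~\eqref{new-time} with work linear in $N$ for general time-varying dynamics, even on convex chains.

Several of our tools are known. They are fast parallel inversion~\cite{csanky,ps}, generalized Schur complements~\cite{maddocks}, tree contraction~\cite{mr,top}, and simultaneous inversion~\cite{montgomery}. The lower bound follows the approach to star height of Eggan~\cite{eggan} and Reutenauer~\cite{reut,br}, who relate nested inversions to the cycle structure of a linear representation. What we add there is a sharp bound for the Riccati recursion that allows inversions of arbitrary and unequal sizes.

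\section{Background}

\subsection{Dual-Regularized LQR}

Consider a tree on the nodes $0,\ldots,N$, with root $0$ and parent map $\pi$. As in~\cite{rake}, each control belongs to an edge, and we index it by the node that the edge enters. The \emph{chain} $\pi(i)=i-1$ is the setting of~\cite{spo}, with the edge indices shifted by one.

\begin{definition}
A dual-regularized LQR problem asks for a stationary point of $\mathcal R=\sum_{i=0}^N\mathcal R_i$, where $x_i,y_i\in\R^n$, $u_i\in\R^m$, and
\begin{align*}
\mathcal R_i={}&\tfrac12x_i^TQ_ix_i+q_i^Tx_i-\tfrac12y_i^T\Delta_iy_i+y_i^T(c_i-x_i)\\
&+\tfrac12u_i^TR_iu_i+r_i^Tu_i+x_{\pi(i)}^TM_iu_i+y_i^T(A_ix_{\pi(i)}+B_iu_i).
\end{align*}
The second line is absent for $i=0$. The matrices $Q_i,R_i,\Delta_i$ are symmetric, and are otherwise arbitrary.
\end{definition}

Collecting the variables in $w$, we write $\mathcal R=\frac12w^T\K w+f^Tw$, so that the KKT system is $\K w=-f$. The inertia $\In(\K)=(n_+,n_-,n_0)$ counts positive, negative and zero eigenvalues. We call
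\[
(Nd+n,\ (N+1)n,\ 0)
\]
the \emph{required inertia}, since it is the hypothesis of the descent guarantee in~\cite{spo}. A dagger denotes the Moore--Penrose pseudoinverse.

\subsection{The Sequential Recursion}

The recursion of~\cite{spo,rake} proceeds from the leaves to the root:
\begin{equation}\label{riccati}
\begin{aligned}
P_j&=Q_j+\sum_{\pi(i)=j}(A_i^TW_iA_i+H_i^TK_i),&
p_j&=q_j+\sum_{\pi(i)=j}(A_i^Tg_i+H_i^Tk_i),
\end{aligned}
\end{equation}
where
\begin{equation}\label{local}
\begin{aligned}
W_i&=P_i(I+\Delta_iP_i)^{-1},& g_i&=p_i+W_i(c_i-\Delta_ip_i),\\
G_i&=R_i+B_i^TW_iB_i,& H_i&=M_i^T+B_i^TW_iA_i,\\
K_i&=-G_i^{-1}H_i,& k_i&=-G_i^{-1}(r_i+B_i^Tg_i).
\end{aligned}
\end{equation}
We say that the recursion is \emph{defined at $i$} if it is defined at every child of $i$ and the matrices $I+\Delta_iP_i$ and (for $i\ne0$) $G_i$ are nonsingular. It is \emph{defined} if it is defined at the root. In that case the solution satisfies $u_i=K_ix_{\pi(i)}+k_i$ and $y_i=P_ix_i+p_i$.

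We need the usual interpretation of~\eqref{riccati} as Gaussian elimination, without convexity.

\begin{lemma}\label{seq}
Suppose that the recursion is defined at every child of $j$. Then the sum of the $\mathcal R_i$ over the strict descendants $i$ of $j$ has a nonsingular Hessian in the variables of those descendants. Eliminating them leaves
\[
\tfrac12x_j^T(P_j-Q_j)x_j+(p_j-q_j)^Tx_j+\mathrm{const}.
\]
\end{lemma}

\begin{proof}
Let $i$ be a child of $j$. By induction, eliminating the strict descendants of $i$ replaces $(Q_i,q_i)$ by $(P_i,p_i)$ in $\mathcal R_i$. The Hessian in $(x_i,y_i)$ is then
\begin{equation}\label{pivot}
Z_i=\begin{bmatrix}P_i&-I\\-I&-\Delta_i\end{bmatrix},
\end{equation}
which is nonsingular exactly when $I+\Delta_iP_i$ is. With $\zeta=A_ix_j+B_iu_i$, stationarity gives
\[
x_i=(I+\Delta_iP_i)^{-1}(\zeta+c_i-\Delta_ip_i),\qquad y_i=P_ix_i+p_i=W_i\zeta+g_i.
\]
Since $y_i$ is the gradient with respect to $\zeta$, the eliminated terms become $\frac12\zeta^TW_i\zeta+g_i^T\zeta+\mathrm{const}$. The Hessian in $u_i$ is now $G_i$. Eliminating $u_i$ produces the summands in~\eqref{riccati}.
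\end{proof}

\begin{example}\label{breakdown}
Take a chain with $n=m=1$ and
\[
A_i=2,\quad B_i=R_i=\Delta_i=1,\quad M_i=0,\quad Q_N=\tfrac12,\quad Q_i=-\tfrac12\ \ (i<N).
\]
Then $P_i=\frac12$, $W_i=\frac13$ and $G_i=\frac43$ at every stage. Each $Z_i$ has negative determinant, so $\K$ has the required inertia. To combine two adjacent nonterminal stages, the scan of~\cite{spo} inverts
\[
1+(\Delta_i+B_i^2/R_i)\,Q_i=1+2\cdot(-\tfrac12)=0.
\]
Every bracketing of the stages, other than the right-to-left one, contains such a combination. The scan therefore either fails or takes $N$ dependent steps.
\end{example}

\subsection{Dense Parallel Linear Algebra}

Our algorithms are circuits over $\R$ with bounded fan-in, made of arithmetic operations, sign tests and selections. \emph{Work} is the number of gates and \emph{time} is the depth. The tree is given in advance and fixes the wiring. Inside asymptotic bounds, $\log t$ means $\max(1,\log_2t)$, and constants may depend on $\varepsilon\in(0,1]$.

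Fix $\omega\in(2,3]$ such that matrices of order $D$ can be multiplied with work $O(D^\omega)$ in time $O(\log D)$. One may take $\omega=2.38$~\cite{cw}. The next lemma assembles results from~\cite{csanky,ps,decell,paterson}.

\begin{lemma}\label{dense}
The inertia and pseudoinverse of a symmetric matrix $X$ of order $D$ can be computed with work $O(D^{\omega+1/2})$ in time $O(\log^2D)$.
\end{lemma}

\begin{proof}
Let $r=\lfloor\sqrt D\rfloor+1$. Compute $X^a$ and $X^{br}$ for $0\le a,b<r$ by doubling, using $O(r)$ products in $O(\log D)$ rounds. The traces $\operatorname{tr}(X^aX^{br})$ are the entries of the product of an $r\times D^2$ matrix and a $D^2\times r$ matrix. This product costs $O(D^2r^{\omega-1})=O(D^{\omega+1/2})$.

Newton's identities now form a triangular system, with diagonal $1,\ldots,D$, for the coefficients of the characteristic polynomial $\chi$. Recursive halving inverts this system with work $O(D^\omega)$ in time $O(\log^2D)$. Write
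\[
\chi(t)=\chi_\nu t^\nu(1-t\,h(t)),\qquad\chi_\nu\ne0.
\]
Then $n_0(X)=\nu$. All roots are real, so by Descartes' rule $n_+(X)$ is the number of sign changes among the nonzero coefficients. Finding $\nu$, $h$ and this count takes work $O(D^2)$ and time $O(\log D)$.

Every nonzero eigenvalue $t$ satisfies $h(t)=1/t$, so $X^\dagger=X\,h(X)^2$. Finally, $h(X)=\sum_b(\sum_ah_{br+a}X^a)X^{br}$ needs one product of an $r\times r$ matrix with an $r\times D^2$ matrix, followed by $r$ products of order $D$.
\end{proof}

Applied to $X^TX$, the lemma tests any square matrix $X$ for nonsingularity and yields $X^\dagger=(X^TX)^\dagger X^T$. It never divides by zero.

\subsection{Tree Contraction Overview}\label{contraction}

Edges point from parent to child, and $|\T|$ is the number of edges of $\T$. We use the two merges of top trees~\cite{top}. A \emph{compress} replaces $(a,v)$ and $(v,b)$ by $(a,b)$, when $b$ is the only child of $v$. A \emph{rake} replaces $(a,v)$ and $(a,b)$ by $(a,b)$, when $v$ is a leaf. Both delete $v$. Merges on disjoint pairs of edges can be performed together.

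\begin{lemma}\label{merges}
A rooted tree with $|\T|\ge2$ admits at least $|\T|/12$ edge-disjoint merges.
\end{lemma}

\begin{proof}
Let there be $L$ leaves and $U$ nonroot vertices with exactly one child. Fewer than $L$ vertices have several children, so $|\T|\le U+2L$. Taking alternate vertices along each path of one-child vertices gives at least $U/2$ disjoint compresses.

Alternatively, at least $L-U$ leaves have a sibling. A vertex with at least two children, of which $\ell\ge1$ are leaves, supports $\max(1,\lfloor\ell/2\rfloor)\ge\ell/3$ disjoint rakes. This gives at least $(L-U)/3$ rakes. Since $|\T|\le3U+2(L-U)$, one of the two families is large enough.
\end{proof}

Let the \emph{radix} $\kappa\ge2$ be a power of two. Apply Lemma~\ref{merges} repeatedly until one edge remains, and group every $\log_2\kappa$ rounds into a \emph{level}. From a tree $\T_0$ with $N+1$ edges we obtain trees $\T_0,\ldots,\T_h$ with
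\begin{equation}\label{levels}
|\T_h|=1,\qquad h=O(1+\log(N)/\log(\kappa)),\qquad\sum_l|\T_l|=O(N).
\end{equation}
Each edge $(a,b)$ of $\T_{l+1}$ represents a \emph{cluster} of at most $\kappa$ edges of $\T_l$. Both merges preserve the following properties, which therefore hold by induction.
\begin{enumerate}
\item[(T1)] The clusters partition the edges of $\T_l$. The cluster of $(a,b)$ is a subtree rooted at $a$ and containing $b$. Its other vertices, called \emph{interior}, are deleted at this level and meet no other cluster.
\item[(T2)] If $v$ is a vertex of $\T_{l+1}$, the edges below $v$ in $\T_l$ are those in the clusters of the edges below $v$ in $\T_{l+1}$.
\end{enumerate}

\section{Parallel Algorithm}\label{algorithm}

We eliminate a whole cluster in one dense step. If $\kappa$ is a small power of $n$, such a step still takes time $O(\log^2n)$, while the number of levels falls by a factor of order $\log n$. The block being eliminated may be singular, so we first describe an elimination rule that always applies.

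We multiply all linear terms by a scalar $t$, which turns quadratic functions into quadratic forms. Throughout, \emph{stationary points} are taken at $t=1$ with respect to the other variables. The counts $n_\pm$ of a form refer to its Hessian in those other variables.

\begin{definition}
Let $\xi$ be a vector whose last entry is $t$, and let
\[
\varphi(z,\xi)=\tfrac12z^T\Omega z+z^TE\xi+\tfrac12\xi^TF\xi
\]
with $\Omega,F$ symmetric. Put
\[
\Pi=I-\Omega\Omega^\dagger,\qquad\Gamma=E^T\Pi E,\qquad S=F-E^T\Omega^\dagger E.
\]
The \emph{condensation of $\varphi$ onto $\xi$} is
\[
\widehat\varphi(\lambda,\xi)=\lambda^T\Gamma\xi+\tfrac12\xi^TS\xi,
\]
where $\lambda$ is a new variable with the dimension of $\xi$. We call $\Omega$ the \emph{pivot}.
\end{definition}

The following is a form of the inertia formula for generalized Schur complements~\cite{maddocks}. Using the Gram matrix $\Gamma$ keeps all dimensions independent of the data and avoids computing a null-space basis.

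\begin{lemma}\label{condense}
Let $\psi(\xi,w)$ be any quadratic form that does not involve $z$ or $\lambda$. Then
\[
n_\pm(\varphi+\psi)=n_\pm(\Omega)+n_\pm(\widehat\varphi+\psi),
\]
and the stationary sets of the two sums have the same projection onto $(\xi,w)$. A stationary point $(\lambda,\xi,w)$ of $\widehat\varphi+\psi$ gives one of $\varphi+\psi$ through
\begin{equation}\label{recover}
z=-\Omega^\dagger E\xi+\Pi E\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Make the invertible change of variables $z=z_1+z_0-\Omega^\dagger E\xi$, with $z_1\in\operatorname{range}\Omega$ and $z_0\in\ker\Omega$. It gives
\[
\varphi+\psi=\tfrac12z_1^T\Omega z_1+\bigl[(E^Tz_0)^T\xi+\tfrac12\xi^TS\xi+\psi\bigr].
\]
The first term is nondegenerate and separate from the rest. It contributes $n_\pm(\Omega)$ and is stationary only at $z_1=0$.

Since $\Gamma=(\Pi E)^T(\Pi E)$, the maps $z_0\mapsto E^Tz_0$ and $\lambda\mapsto\Gamma\lambda$ have the same range $\mathcal G$. Hence both the bracket and $\widehat\varphi+\psi$ arise from
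\[
\gamma^T\xi+\tfrac12\xi^TS\xi+\psi(\xi,w),\qquad\gamma\in\mathcal G,
\]
by a surjective linear substitution for $\gamma$. Such a substitution only adds directions along which the form is constant. It changes neither $n_\pm$ nor the stationary values of $(\xi,w)$. Lastly, $z_0=\Pi E\lambda$ satisfies $E^Tz_0=\Gamma\lambda$, which proves~\eqref{recover}.
\end{proof}

\begin{definition}
A \emph{tree system} of type $(n,d)$, where $d\ge n$, is a sum of quadratic forms indexed by the edges of a rooted tree. Each vertex $v$ carries a variable $x_v$ of dimension at most $n$. The form on $(a,b)$ depends on $(x_a,x_b,t)$ and on a private variable of dimension at most $d$. The \emph{tail} at $v$ is the sum of the forms on the edges below $v$.
\end{definition}

Given a tree system on $\T_0$ with $N+1$ edges, the algorithm has four steps. Within a level, all operations run concurrently.
\begin{enumerate}
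\item \emph{Upward pass.} Condense the form on each edge $(a,b)$ onto $(x_a,x_b,t)$, obtaining the level-$0$ forms. For $l=0,\ldots,h-1$ and each edge $(a,b)$ of $\T_{l+1}$, add the level-$l$ forms in its cluster and condense the sum onto $(x_a,x_b,t)$. This gives the level-$(l+1)$ forms.
\item \emph{Top solve.} The single level-$h$ form has $O(n)$ variables. Compute the inertia and pseudoinverse of its Hessian. Find a stationary point, or detect from the residual that there is none.
\item \emph{Downward pass.} Undo the condensations of step~1, level by level, using~\eqref{recover}.
\item \emph{Tails.} Set $T_v=0$ for the leaf $v$ of $\T_h$. For $l=h-1,\ldots,0$, consider each interior vertex $v$ of the cluster of an edge $(a,b)$ of $\T_{l+1}$. Add the level-$l$ forms of this cluster that lie below $v$, and add $T_b$ if $b$ is a descendant of $v$. Let $T_v$ be the condensation of the sum onto $(x_v,t)$.
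\end{enumerate}

\begin{lemma}\label{tree-system}
Let $\kappa$ be the least power of two that is at least $\max(2,n^{\varepsilon/4})$. Then the algorithm takes time~\eqref{new-time} and work $O(Nd^{\omega+1/2+\varepsilon})$. It determines the inertia of the tree system and finds a stationary point if one exists. Moreover, for each nonroot vertex $v$ and each vector $\eta$, the tail at $v$ and the form $T_v$ have the same stationary values of $x_v$ after $t\,\eta^Tx_v$ is subtracted from both.
\end{lemma}

\begin{proof}
A cluster condensation eliminates the private variables of its forms and the variables of its interior vertices. By (T1), these occur in no other form. We may therefore apply Lemma~\ref{condense} to the condensations of step~1 one at a time. It follows that $n_\pm$ is the sum of the counts of all their pivots and of the top form. The total dimension then gives $n_0$. The same lemma shows that steps~2 and~3 find a stationary point exactly when one exists.

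For step~4, the leaf of $\T_h$ is a leaf of $\T_0$ by (T2), so its tail is zero. Now let $v$ be interior to the cluster of $(a,b)$. By (T1), a downward path from $v$ can leave the cluster only at $b$. By (T2), no edge below $b$ belongs to the cluster. The sum in step~4 thus accounts for each original edge below $v$ exactly once. By induction, $T_v$ arises from the tail at $v$ through condensations that retain $x_v$ and eliminate only variables absent from the rest of the tail. Lemma~\ref{condense} gives the last claim.

The level-$0$ condensations involve matrices of order $O(d)$. Afterwards every form has at most $2n+1$ private variables, so all later matrices have order $O(\kappa n)$. There are $O(N)$ condensations, by~\eqref{levels} and because each vertex is deleted at most once. Lemma~\ref{dense} bounds the work by
\[
O\bigl(Nd^{\omega+1/2}+N(\kappa n)^{\omega+1/2}\bigr)
\]
and the time by
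\[
O\Bigl(\log^2(d)+\Bigl(1+\frac{\log N}{\log\kappa}\Bigr)\log^2(\kappa n)\Bigr).
\]
These bounds also cover forming the sums, applying~\eqref{recover} and adding the inertia counts. Finally, $\kappa^{\omega+1/2}=O(n^\varepsilon)$ and $\log\kappa=\Theta(\log n)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $\varepsilon\in(0,1]$. For every dual-regularized LQR problem, on any tree and with arbitrary symmetric $Q_i,R_i,\Delta_i$, a deterministic algorithm with time
\[
O(\log(N)\log(n)+\log^2(d))
\]
and work $O(Nd^{\omega+1/2+\varepsilon})$ does all of the following:
\begin{enumerate}
\item[(a)] it computes $\In(\K)$;
\item[(b)] it decides whether $\K w=-f$ is solvable, and computes $-\K^\dagger f$;
\item[(c)] it decides whether the sequential recursion is defined and, if so, computes all $P_i,p_i,K_i,k_i$.
\end{enumerate}
In particular, the work can be taken to be $O(Nd^{2.9})$.
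\end{theorem}

\begin{proof}
Attach above node $0$ a new root that carries no variable. Place $\mathcal R_i$ on the edge entering $i$, with private variable $(u_i,y_i)$, or $y_0$ if $i=0$. This is a tree system of type $(n,d)$. Lemma~\ref{tree-system} gives (a) and decides solvability.

To finish (b), consider for a given vector $s$ the system
\[
\begin{bmatrix}I&\K\\\K&0\end{bmatrix}
\begin{bmatrix}e\\w\end{bmatrix}=\begin{bmatrix}s\\0\end{bmatrix}.
\]
It is always solvable, and in every solution $e$ is the orthogonal projection of $s$ onto $\ker\K$. It expresses stationarity of $\frac12\|e\|^2+e^T\K w-t\,s^Te$, which is a tree system of type $(2n,2d)$ on the same tree. Solve it with $s=f$ to obtain $(e,w)$, and then with $s=w$ to obtain $(e',w')$. We get
\[
w-e'=\K^\dagger\K w=\K^\dagger(f-e)=\K^\dagger f.
\]

For (c), write $T_j=\lambda^T\Gamma_j\xi+\frac12\xi^TS_j\xi$ with $\xi=(x_j,t)$. Define candidates $\widetilde P_j,\widetilde p_j$ by declaring the first $n$ rows of $S_j$ to be $[\,\widetilde P_j-Q_j\ \ \ \widetilde p_j-q_j\,]$.

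Suppose that the recursion is defined at every child of $j$. By Lemmas~\ref{seq} and~\ref{tree-system}, a vector $x_j$ belongs to a stationary point of $T_j-t\,\eta^Tx_j$ if and only if
\[
(P_j-Q_j)x_j+p_j-q_j=\eta.
\]
Every $x_j$ satisfies this for some $\eta$. Stationarity in $\lambda$ therefore gives $\Gamma_j\xi=0$ for all $\xi=(x_j,1)$, so $\Gamma_j=0$. Stationarity in $x_j$ then gives $\widetilde P_j=P_j$ and $\widetilde p_j=p_j$.

Now evaluate~\eqref{local} on the candidates at all nodes concurrently. Use pseudoinverses, and test each inverted matrix for nonsingularity. By induction from the leaves, the recursion is defined at $j$ exactly when the tests succeed at $j$ and at all its descendants. In that case the computed values are the true ones. This step takes work $O(Nd^{\omega+1/2})$ and time $O(\log^2d)$.

The last statement follows with $\omega=2.38$ and $\varepsilon=0.02$.
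\end{proof}

\section{Inertia Certification}

We first check that part (c) of Theorem~\ref{main} returns the feedback gains whenever an interior-point method would accept the step. This includes the unregularized case $\Delta_i=0$.

\begin{lemma}\label{defined}
If all $\Delta_i\succeq0$ and $\K$ has the required inertia, then the sequential recursion is defined and all $G_i\succ0$.
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=0$, the matrix $\K=Z_0$ is nonsingular. For $N\ge1$, recall that a subspace on which a form is nonpositive has dimension at most $n_-+n_0$. The subspace $\mathcal Y$ of all multipliers is nonpositive for $\K$ and attains this dimension.

Let $i$ be a leaf. Suppose that $(x_i,y_i)\ne0$ lies in $\ker Z_i$, and extend it by zeros to a vector $w$. Then $x_i\ne0$, because $y_i=P_ix_i$. Also, $\K w$ is supported on the rows of $x_{\pi(i)}$ and $u_i$. Hence $\mathcal Y+\spn\{w\}$ is a larger nonpositive subspace, which is impossible. Thus $Z_i$ is nonsingular, and $n_-(Z_i)\ge n$ because $\Delta_i\succeq0$.

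The Schur complement $\K'$ of $Z_i$ is nonsingular, and $n_-(\K')\le Nn$. The elimination changes only the block of $(x_{\pi(i)},u_i)$. The remaining multipliers therefore still span a nonpositive subspace, and $n_-(\K')=Nn$. The variable $u_i$ is $\K'$-orthogonal to this subspace, so maximality forces $G_i\succ0$. Eliminating $u_i$ leaves a problem with one node fewer and the required inertia.
\end{proof}

When all $\Delta_i\succ0$, as in~\cite{spo}, the factor $d^{1/2}$ in the work can be shared among the stages. We apply Montgomery's simultaneous inversion~\cite{montgomery} to matrices.

\begin{lemma}\label{batch}
Given $s$ symmetric matrices of order at most $D$, one can decide whether all are positive-definite and, if so, invert them, with work $O((s+\sqrt D)D^{\omega+\varepsilon})$ in time $O(\log^2D)$.
\end{lemma}

\begin{proof}
First consider inverting $s$ square matrices, padded to order $D$ by identity blocks. Split them into groups of $\lceil\sqrt D\rceil$, the last possibly smaller. Multiply each group along a balanced binary tree, and test and invert the product by Lemma~\ref{dense}. Then descend the tree with
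\[
X^{-1}=Y(XY)^{-1},\qquad Y^{-1}=(XY)^{-1}X.
\]
This either inverts all the matrices or detects that one is singular. It takes work $O((s+\sqrt D)D^\omega)$ and time $O(\log^2D)$.

To test definiteness, let $\tau=\lceil D^\varepsilon\rceil$. Split the indices of each matrix into at most $\tau$ consecutive blocks of nearly equal size. Invert all leading block submatrices in one batch, and reject if one is singular. Otherwise, form the Schur complement of each leading block submatrix in the next one. Together with the first diagonal block, these are the pivots of a block $LDL^T$ factorization. A matrix is positive-definite exactly when all its pivots are.

Repeat on the pivots with the same $\tau$. After at most $\lceil1/\varepsilon\rceil$ rounds, only scalars remain. Round $l\ge0$ treats at most $s\tau^l$ matrices of order $O(D/\tau^l)$, so its work is
\[
O\bigl((s\tau^{l+1}+\sqrt D)(D/\tau^l)^\omega\bigr)=O\bigl((s\tau+\sqrt D)D^\omega\bigr).\qedhere
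\]
\end{proof}

\begin{theorem}\label{fast-work}
Assume that all $\Delta_i\succ0$. One can decide whether $\K$ has the required inertia and, if so, compute the solution and all $P_i,p_i,K_i,k_i$, in time~\eqref{new-time} and with work $O((N+\sqrt d)\,d^{\omega+\varepsilon})$.
\end{theorem}

\begin{proof}
Choose the radix and apply Lemma~\ref{batch} with $\delta=\varepsilon/3$ in place of $\varepsilon$. Invert the $\Delta_i$ in one batch and eliminate the $y_i$. This removes exactly $(N+1)n$ negative eigenvalues and leaves a tree system in the states and controls. Call its Hessian $\mathcal H$. The required inertia is equivalent to $\mathcal H\succ0$.

Run the algorithm of Section~\ref{algorithm} on this system, treating the pivots of each level as one batch. While the pivots are positive-definite, $\Gamma=0$, and we discard the variables $\lambda$. Steps~1 and~2 are then a block Gaussian elimination of $\mathcal H$. Hence $\mathcal H\succ0$ exactly when all their pivots, including the top Hessian, pass the test. In that case the pivots of step~4 are also positive-definite, being Schur complements within principal submatrices of $\mathcal H$. The recursion is defined by Lemma~\ref{defined}. Two further batches of inversions, as in the first part of the proof of Lemma~\ref{batch}, evaluate~\eqref{local}.

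The stagewise batches cost $O((N+\sqrt d)d^{\omega+\delta})$. The remaining pivots have order at most $D$, where $D=\Theta(\kappa n)=O(n^{1+\delta/4})$. Level $l$ costs $O((|\T_l|+\sqrt D)D^{\omega+\delta})$. Only $O(1+\log(D)/\log(\kappa))=O(1)$ levels have $|\T_l|<\sqrt D$. By~\eqref{levels}, the sum over all levels is
\[
O\bigl((N+\sqrt D)D^{\omega+\delta}\bigr)=O\bigl((N+\sqrt n)\,n^{\omega+3\delta}\bigr).
\]
The time analysis is unchanged.
\end{proof}

For $N\ge\sqrt d$, this work is within a factor $O(d^\varepsilon)$ of the bound $O(Nd^\omega)$ for the sequential recursion with fast matrix multiplication.

\section{Lower Bounds}

In this section the tree is a chain and $m=n$. Take $Q_i=M_i=B_i=0$ and $R_i=\Delta_i=I$, and let all linear terms except $c_0$ vanish. The solution then has $x_N=A_N\cdots A_1c_0$. Any asymptotic improvement of~\eqref{new-time} for $N\ge n$ would thus improve the depth $O(\log(N)\log(n))$ of iterated matrix multiplication. To our knowledge, whether that is possible is open. We prove an unconditional bound in a restricted model.

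\begin{definition}
A \emph{block algorithm} for horizon $N$ is a finite acyclic circuit, the same for all $n$, whose values are $n\times n$ matrices. Its inputs are $I$ and the matrices $Q_i,M_i,R_i,A_i,B_i,\Delta_i$. Its gates are real linear combinations, products, transposes and inversions. An inversion of \emph{size} $\kappa\ge1$ assembles $\kappa^2$ values into a matrix of order $\kappa n$ and returns the blocks of the inverse. The algorithm is \emph{valid} if, for every $n$ and every instance with positive-definite stage Hessians and $\Delta_i\succ0$, all its inversions exist and its output is $P_0$.
\end{definition}

The computations of $P_0$ in~\cite{spo,rake} are valid block algorithms with inversions of size one. We allow any number of additions and products, and we may select a different valid circuit for each dimension of interest.

We use formal power series in the noncommuting letters $\mathsf d_1,\ldots,\mathsf d_N$ and $\mathsf a_i,\mathsf b_i$ for $1\le i<N$. With $e_i$ the standard basis of $\R^N$, put
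\[
\sigma(\mathsf d_i)=e_ie_i^T,\qquad\sigma(\mathsf a_i)=e_{i+1}e_i^T,\qquad\sigma(\mathsf b_i)=e_ie_{i+1}^T.
\]
Maps on letters $\lx$ are extended multiplicatively to words $\lw$. The series
\[
\Phi=\sum_\lw\bigl(e_1^T\sigma(\lw)e_1\bigr)\,\lw
\]
is the $(1,1)$ entry of the inverse of the tridiagonal matrix $I-\sum_\lx\sigma(\lx)\lx$.

\begin{definition}
A \emph{nested representation} of a series consists of the following data.
\begin{enumerate}
\item Vectors $\alpha,\beta\in\R^s$ and matrices $\rho(\lx)\in\R^{s\times s}$ such that each word $\lw$ has coefficient $\alpha^T\rho(\lw)\beta$.
\item A family of intervals of $\{1,\ldots,s\}$, any two of which are disjoint or nested. Each interval $C$ has a \emph{head}, which is a subset of $\kappa_C\ge1$ of its elements.
\end{enumerate}
We require that, whenever $\rho(\lx)_{ij}\ne0$ and $i\ge j$, some interval contains $j$ and has $i$ in its head. The \emph{weight} is the largest value of $\prod(\kappa_C+1)$ over chains of nested intervals, the empty product being $1$.
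\end{definition}

\begin{lemma}\label{represent}
Let a circuit compute a series from letters and constants by linear combinations, products, and inversions of matrices with nonsingular constant term. Then the series has a nested representation whose weight is at most the largest value of $\prod(\kappa_j+1)$ over directed paths, where the $\kappa_j$ are the sizes of the inversions on the path.
\end{lemma}

\begin{proof}
Write $\varrho=\sum_\lx\rho(\lx)\lx$, so that the series is $\alpha^T(I-\varrho)^{-1}\beta$. Constants and letters have strictly upper triangular representations with no intervals. For linear combinations, take direct sums. The product of two series is represented by
\[
\varrho=\begin{bmatrix}\varrho_1&\varrho_1\beta_1\alpha_2^T\\0&\varrho_2\end{bmatrix},\qquad
\alpha=\begin{bmatrix}\alpha_1\\(\alpha_1^T\beta_1)\alpha_2\end{bmatrix},\qquad
\beta=\begin{bmatrix}0\\\beta_2\end{bmatrix}.
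\]
These constructions need no new intervals.

Now let $\mathsf M$ be a $\kappa\times\kappa$ matrix of series. The direct sum of representations of its entries gives $\mathsf M=U(I-\varrho)^{-1}V$ with constant $U,V$. Its constant term is $\mathsf M_0=UV$. Put $J=-\mathsf M_0^{-1}U$ and
\[
\varrho'=\begin{bmatrix}\varrho&\varrho V\\J\varrho&J\varrho V\end{bmatrix}.
\]
The Schur complement of $I-\varrho$ in $I-\varrho'$ is $I-J\varrho(I-\varrho)^{-1}V=\mathsf M_0^{-1}\mathsf M$. The trailing block of $(I-\varrho')^{-1}$ is therefore $\mathsf M^{-1}\mathsf M_0$, and suitable $\alpha,\beta$ give each entry of $\mathsf M^{-1}$. Add one interval containing all the indices, with the last $\kappa$ as its head. This multiplies the weight by $\kappa+1$.
\end{proof}

Deleting $r$ vertices from a path leaves at most $r+1$ pieces. The next lemma extends this fact from sets of coordinates to arbitrary subspaces.

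\begin{lemma}\label{path}
Let $\W$ and $0=\Sp_0\subseteq\cdots\subseteq\Sp_r=\R^N$ be subspaces of $\R^N$ such that $\sigma(\lx)\Sp_j\subseteq\Sp_j+\W$ for all $\lx$ and $j$. Then $\Sp_j+\W\ne\Sp_{j-1}+\W$ for at most $\dim\W+1$ indices $j$.
\end{lemma}

\begin{proof}
Let $I_j$ be the set of coordinates that do not vanish identically on $\Sp_j$. Let $I_j^+$ consist of these indices and their neighbors in $\{1,\ldots,N\}$. Applying the matrices $\sigma(\lx)$ to $\Sp_j$ shows that $e_i\in\Sp_j+\W$ for all $i\in I_j^+$. With $J_j=I_j\setminus I_{j-1}^+$, it follows that
\[
\dim(\Sp_j+\W)-\dim(\Sp_{j-1}+\W)\le|J_j|.
\]
Suppose that $\tau$ of the sets $J_j$ are nonempty. They are disjoint, and no element of one is adjacent to an element of another. Their union therefore omits at least $\tau-1$ indices. Summing the inequalities gives $N-\dim\W\le N-(\tau-1)$.
\end{proof}

\begin{lemma}\label{weight}
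Every nested representation of $\Phi$ has weight at least $N+1$.
\end{lemma}

\begin{proof}
We first transfer the representation to $\R^N$. Let $\mathcal U$ be the span of the vectors $\rho(\lw)\beta$. The vectors $\sigma(\lw)e_1$ span $\R^N$, and so do the vectors $\sigma(\lw)^Te_1$. If $\sum c_\lw\rho(\lw)\beta=0$, then multiplying by each $\alpha^T\rho(\lw')$ gives $e_1^T\sigma(\lw')\sum c_\lw\sigma(\lw)e_1=0$, and so $\sum c_\lw\sigma(\lw)e_1=0$. Hence $\phi(\rho(\lw)\beta)=\sigma(\lw)e_1$ defines a linear surjection $\phi:\mathcal U\to\R^N$, and $\phi\rho(\lx)=\sigma(\lx)\phi$ on $\mathcal U$.

Take a reduced echelon basis $(b_j)_{j\in J}$ of $\mathcal U$, where $J\subseteq\{1,\ldots,s\}$. Here $b_j$ is supported on $\{1,\ldots,j\}$, its entry $j$ is $1$, and its other entries indexed by $J$ vanish. Put $v_j=\phi(b_j)$ for $j\in J$, and $v_j=0$ otherwise. The $v_j$ span $\R^N$, and for $j\in J$,
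\[
\sigma(\lx)v_j=\sum_{i\in J}(\rho(\lx)b_j)_i\,v_i.
\]
If a coefficient with $i\ge j$ is nonzero, then $\rho(\lx)_{ij'}\ne0$ for some $j'\le j$. Some interval then contains $j'$ and has $i$ in its head, and this interval also contains $j$. Thus, for every $j$,
\begin{equation}\label{transfer}
\sigma(\lx)v_j\in\spn\{v_i:i<j\}+\sum_{C\ni j}\spn\{v_i:i\in\operatorname{head}(C)\}.
\end{equation}

We now \emph{open} intervals one at a time. At any moment, let $\W$ be spanned by the $v_i$ with $i$ in the head of an opened interval. Partition $\{1,\ldots,s\}$ into \emph{cells}, namely the maximal unopened intervals and the remaining single indices. Number the cells from left to right, and let $\Sp_l$ be spanned by the $v_j$ in the first $l$ cells. By~\eqref{transfer}, Lemma~\ref{path} applies. Call cell $l$ \emph{active} if $\Sp_l+\W\ne\Sp_{l-1}+\W$. We use three facts.
\begin{itemize}
\item At most $\dim\W+1$ cells are active.
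\item An index $j$ outside all unopened intervals is not an active cell. To see this, sum~\eqref{transfer} over the letters $\mathsf d_i$ and use $\sum_i\sigma(\mathsf d_i)=I$.
\item An inactive cell stays inactive when another cell is opened, because $\W$ only grows.
\end{itemize}

For an interval $C$, let $\mu(C)=\prod_{C'\supsetneq C}(\kappa_{C'}+1)$ and $\mu^+(C)=(\kappa_C+1)\mu(C)$. At each step, open an active cell with the least $\mu^+$. Let $\theta$ be the value of $\mu^+$ for the last interval opened, with $\theta=1$ initially. We maintain a collection of tokens with positive labels such that:
\begin{enumerate}
\item[(i)] there are $1+\sum_{C\text{ opened}}\kappa_C\ge1+\dim\W$ tokens;
\item[(ii)] all labels are at most $\theta$, and their reciprocals sum to $1$;
\item[(iii)] each active cell $C$ has $\mu^+(C)\ge\theta$ and holds a token of its own with label at most $\mu(C)$.
\end{enumerate}
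Initially at most one cell is active, so one token with label $1$ suffices.

When $C$ is opened, replace its token, of label $\ell$, by $\kappa_C+1$ tokens of label $(\kappa_C+1)\ell\le\mu^+(C)$. Since $\theta$ does not decrease, (i) and (ii) are preserved. Cells that remain active keep their tokens, and satisfy (iii) by the choice of $C$. Each newly active cell is a maximal proper subinterval of $C$ in the family, so its value of $\mu$ is the new $\theta$. By (ii), it may take any token not held by an active cell. By (i) and the first fact, enough such tokens exist.

Eventually no cell is active, which means that $\W=\R^N$. By (i), there are then at least $N+1$ tokens. By (ii), there are at most $\theta$, and $\theta$ is at most the weight.
\end{proof}

\begin{theorem}\label{lower}
Every valid block algorithm for horizon $N$ contains a directed path whose inversions have sizes $\kappa_1,\ldots,\kappa_h$ with
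\begin{equation}\label{product}
(\kappa_1+1)\cdots(\kappa_h+1)\ge N+1.
\end{equation}
Conversely, let positive integers $\kappa_1,\ldots,\kappa_h$ satisfy~\eqref{product}. Then some valid block algorithm uses two rounds of inversions of size one, followed by $h$ rounds of sizes at most $\kappa_1,\ldots,\kappa_h$.
\end{theorem}

\begin{proof}
Let $D_1,\ldots,D_N$ be symmetric, let $X_1,\ldots,X_{N-1}$ be arbitrary, and put $X_N=0$. Set $M_i=B_i=0$, $R_i=\Delta_i=I$, $Q_0=A_1=I$, and
\[
A_{i+1}=2X_i\quad(1\le i<N),\qquad Q_i=I-2D_i-4X_i^TX_i\quad(1\le i\le N).
\]
The stage Hessians are positive-definite near $D=X=0$. Let $\mathcal X$ be block tridiagonal, with diagonal blocks $D_i$, subdiagonal blocks $X_i$ and superdiagonal blocks $X_i^T$. After eliminating $y_1,\ldots,y_N$, the Hessian in $x_1,\ldots,x_N$ is $2(I-\mathcal X)$. The block of $x_0$ is $2I$, and the block coupling $x_0$ to $x_1$ is $-I$. By Lemma~\ref{seq},
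\[
4I-2P_0=\bigl((I-\mathcal X)^{-1}\bigr)_{11}.
\]
We thus obtain a circuit for the right-hand side, with no additional inversions.

Remove the transpose gates by computing the transpose of every value alongside it, starting from $D_i,X_i,X_i^T$. This does not change the sizes of the inversions along paths. At $D=X=0$, every value is a multiple of $I$, and every inversion exists by validity. The circuit can therefore be evaluated on formal series, with $\mathsf d_i,\mathsf a_i,\mathsf b_i$ in place of $D_i,X_i,X_i^T$.

We claim that its output is $\Phi$. Let $\mathsf p$ be the homogeneous part of degree $r$ of the difference. Scaling $(D,X)$ and comparing Taylor coefficients shows that $\mathsf p(D,X,X^T)=0$ in every dimension. Consider the Euclidean space with the words of length at most $r$ as an orthonormal basis. Let $L_\lx$ prepend $\lx$, sending words of length $r$ to zero. Choose
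\[
D_i=L_{\mathsf d_i}+L_{\mathsf d_i}^T,\qquad X_i=L_{\mathsf a_i}+L_{\mathsf b_i}^T,
\]
and apply $\mathsf p(D,X,X^T)$ to the empty word. The transposed operators shorten words, so the length-$r$ component of the result is $\mathsf p$ itself. Hence $\mathsf p=0$. Lemmas~\ref{represent} and~\ref{weight} now give~\eqref{product}.

For the converse, eliminate the $y_i$ and then the $u_i$, for $i\ge1$, by inverting $\Delta_i$ and $R_i+B_i^T\Delta_i^{-1}B_i$. The Hessian in $x_0,\ldots,x_N$ is then block tridiagonal and positive-definite, and $P_0$ is its Schur complement onto $x_0$. In round $j$, keep $x_0$ and every $(\kappa_j+1)$-st remaining state. The other states form independent runs of length at most $\kappa_j$, and one inversion eliminates each run. The matrix stays block tridiagonal and positive-definite. After $h$ rounds, the number of states left besides $x_0$ is $\lfloor N/\prod_j(\kappa_j+1)\rfloor=0$.
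\end{proof}

\begin{corollary}\label{time-lower}
Among valid block algorithms with inversions of size at most $\kappa$, the least nesting depth of inversions lies between $\lceil\log_{\kappa+1}(N+1)\rceil$ and $\lceil\log_{\kappa+1}(N+1)\rceil+2$.

Moreover, let $n\ge2$ and $N\ge1$, and charge time $\log_2^2(D)$ for an inversion of order $D$. Then every valid block algorithm takes time $\Omega(\log(N)\log(n)+\log^2(n))$. If its inversions have bounded size, it takes time $\Omega(\log(N)\log^2(n))$.
\end{corollary}

\begin{proof}
The first statement follows directly from Theorem~\ref{lower}, and implies the last. For the second, note that $\log_2^2(\kappa_jn)\ge\log_2(n)\log_2(\kappa_j+1)$. Summing along the path in~\eqref{product} gives at least $\log_2(n)\log_2(N+1)$. That path also contains at least one inversion, which costs at least $\log_2^2(n)$.
\end{proof}

The charge in Corollary~\ref{time-lower} is the best known time for inversion, so the corollary is not a lower bound for unrestricted circuits. The algorithm of Theorem~\ref{main} uses pseudoinverses and is not itself a block algorithm. It attains on all inputs the time that is optimal for block algorithms on convex inputs.

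\section{Stagewise Constraints and Cross-Stage Variables}

Parts (a) and (b) of Theorem~\ref{main} use only the structure of a tree system, which gives two extensions.

Suppose that each stage has at most $\ell$ affine equality constraints on $(x_{\pi(i)},u_i,x_i)$. Their multipliers are further private variables of the edge entering $i$. Parts (a) and (b) then hold with $d=n+m+\ell$, and the term $\log(N)\log(n)$ is unchanged. The constraints may be rank-deficient, and they need not be regularized.

Suppose also that a variable $\vartheta\in\R^p$ appears in every stage. We retain it in each condensation, alongside $t$, and include it among the unknowns of the top solve. Lemma~\ref{condense} applies as stated. Parts (a) and (b) hold with $n$ and $d$ both increased by $p$.

\section{Conclusion}

Combining high-radix tree contraction with condensation by pseudoinverses gives a dual-regularized LQR solver with the following properties:
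\begin{itemize}
\item it runs in $O(\log(N)\log(n)+\log^2(n+m))$ parallel time, with work linear in $N$, on any tree;
\item it cannot break down in exact arithmetic;
\item it returns the exact inertia, and the feedback gains whenever the sequential recursion defines them;
\item its time matches the lower bound for block algorithms.
\end{itemize}

Two questions remain open. One is whether the work bound of Theorem~\ref{fast-work} can be attained deterministically for singular data. The other is whether the same time bound is compatible with backward stability.

\end{document}
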